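# Convex-Submodular Saddle Points: The Price in Cardinality

Claude

*Autonomous unpublished manuscript*

## Abstract

In a convex-submodular minimax problem, one player minimizes over a convex set and the other maximizes a monotone submodular function over sets of at most $k$ elements. Adibi, Mokhtari and Hassani showed that approximate saddle points of such problems are NP-hard to find. They also showed that the max-min problem can be solved with ratio $1-1/e$ and additive error $\epsilon$ if the set may contain $O(k/\epsilon^2)$ elements. We determine how far this violation of the constraint can be reduced when the dimension is unrestricted.

Fix a ratio $\alpha\in(0,1)$, let the domain have radius $R$, and let $\epsilon$ be small. For objectives that are $M$-Lipschitz in the continuous variable, put $B=2(\alpha MR/\epsilon)^2$. We prove that every violation factor below $B$ is NP-hard to achieve, even for convex-facility location functions, and that the factor $B+2$ is achievable in polynomial time. Approximate saddle points already exist at the factor $\lceil B/2\rceil$, so efficient computation asymptotically doubles the price. If the objective is also $L$-smooth for every set, the threshold is $\alpha LR^2/(2\epsilon)$, up to an additive $\ln\frac1{1-\alpha}$. Under the assumptions of the original paper, which require smoothness only for feasible sets, the optimal order is $\Theta(1/\epsilon)$.

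## 1 Introduction

Many robust selection problems ask for a small set that performs well against every choice of an adversary. With submodular utilities, such problems can be inapproximable within any factor. The standard remedy is a *bi-criteria* solution, which uses more elements than the optimum it competes with. For one monotone submodular function, enlarging the budget by the factor $\ln\frac1{1-\alpha}$ gives ratio $\alpha$ (Nemhauser et al., 1978). For the minimum of finitely many such functions, a logarithmic enlargement still suffices (Krause et al., 2008; Anari et al., 2019).

Adibi et al. (2022) studied an adversary with a continuous action. Let $f:\mathbb R^d\times2^V\to\mathbb R_+$, where $f(\cdot,S)$ is convex for every $S\subseteq V$ and $f(x,\cdot)$ is monotone and submodular for every $x\in\mathbb R^d$. We call such an $f$ *convex-submodular*. For a compact convex set $\mathcal X$, the two associated problems are

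$$
\min_{x\in\mathcal X}\max_{|S|\le k}f(x,S)
\qquad\text{and}\qquad
\mathrm{OPT}_{\rm maxmin}=\max_{|S|\le k}\min_{x\in\mathcal X}f(x,S). \tag{1}
$$

Their Theorem 1 states that approximate saddle points are NP-hard to find for every ratio. Their Theorem 8 (in the arXiv numbering) gives a bi-criteria remedy. The union of the sets produced by $O(1/\epsilon^2)$ iterations of their Gradient Greedy method has worst-case value at least $(1-1/e)\mathrm{OPT}_{\rm maxmin}-\epsilon$.

This enlargement, which we call the *blow-up*, does not depend on the dimension. However, it is polynomial in $1/\epsilon$, whereas the classical guarantees are logarithmic. We show that a polynomial blow-up is unavoidable unless P = NP, and we find its optimal value.

**Table 1.** Blow-up for ratio $\alpha\in(0,1)$ and additive error $\epsilon$, when $\epsilon$ is small enough in terms of $\alpha,L,M,R$. Here $B_M=2(\alpha MR/\epsilon)^2$ and $B_L=\alpha LR^2/(2\epsilon)$. The last row is the setting of Adibi et al. (2022), whose bound is $O(1/\epsilon^2)$ at $\alpha=1-1/e$.

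| Assumptions on $f(\cdot,S)$ | NP-hard | Polynomial time |
|---|---|---|
| $M$-Lipschitz | below $B_M$ | $B_M+2$ |
| $M$-Lipschitz, and $L$-smooth for all $S$ | below $B_L$ | above $B_L+\ln\frac1{1-\alpha}$ |
| $M$-Lipschitz, and $L$-smooth for feasible $S$ | below $B_L$ | $O_\alpha(B_L)$ |

### 1.1 Our Contributions

**Hardness results.** Our main result is that every blow-up below $B_M$ is NP-hard for Lipschitz objectives (Theorem 1). The hard instances are convex-facility location functions on a Euclidean ball. The leading constant has a computational origin: with unlimited time, the threshold for saddle points is $B_M/2$, up to rounding (Proposition 1). For objectives that are both Lipschitz and smooth, every blow-up below $B_L$ is NP-hard once $\epsilon\le\alpha M^2/(2L)$ (Theorem 2). Both theorems hold already for the max-min problem.

**Algorithms that meet the lower bounds.** Incremental Gradient Greedy adds one element per gradient step and never discards an element. For small $\epsilon$, its blow-up is $B_M+2$ (Theorem 3). Regularized Greedy treats objectives that are smooth for every set. At $\alpha=1-1/e$ it achieves every blow-up above $B_L+1$ (Theorem 4). When smoothness is assumed only for feasible sets, we obtain blow-up $O(1/\epsilon)$ (Proposition 2). Hence the bound of Adibi et al. can be improved quadratically under their own assumptions, and no further unless P = NP. All three methods return approximate saddle points.

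### 1.2 Related Work

The closest work is Adibi et al. (2022), from which we take the problem, the notions of optimality and the class of convex-facility location functions. Zhang et al. (2024) extend the ratio $1-1/e$ for the minimizing player to matroids, with $O(1/\epsilon^2)$ iterations. Robust submodular maximization over finitely many objectives or their mixtures is studied by Krause et al. (2008), Chen et al. (2017), Anari et al. (2019) and Staib et al. (2019). The bi-criteria lower bound of Krause et al. comes from set cover and is logarithmic. Feldman and Kuhnle (2025) study bi-criteria maximization of a single function. We know of no earlier lower bound for (1) that is polynomial in $1/\epsilon$.

Bounds of order $1/\epsilon^2$ are familiar in sparse approximation. Proposition 1 adapts the standard arguments for the approximate Carathéodory theorem (see Mirrokni et al., 2017), and we include it for comparison. For nonnegative linear systems with $\ell_1$ error, Bhaskara et al. (2015) prove that sparsity $o(k\log(1/\epsilon))$ is NP-hard. They rule out $o(k/\epsilon^2)$ under a planted set cover assumption. Foster et al. (2015) and Çivril (2017) prove PCP-based hardness results for sparse regression.

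Our reduction uses the multi-prover tests and partition systems of Feige (1998), which build on Lund and Yannakakis (1994). The new step attaches a convex geometry to the partition system and bounds the resulting Lipschitz constant sharply, over all sets at once (Lemma 1).

The algorithms use the regret bound of Zinkevich (2003), the self-bounding property of smooth nonnegative losses (Srebro et al., 2010), and a potential in the style of estimate sequences (Nesterov, 2004). Interleaving small greedy steps with updates of an opposing player appears in Chekuri et al. (2015). Lemma 3 is similar in spirit to the condition-number analyses of greedy selection by Shalev-Shwartz et al. (2010) and Elenberg et al. (2018).

## 2 Bi-criteria Convex-Submodular Optimization

We are given a point $x_0\in\mathcal X$ such that $\|x-x_0\|\le R$ for all $x\in\mathcal X$. All norms are Euclidean, and $n=|V|$. Algorithms may evaluate $f$, compute a subgradient in $x$, and compute the projection $\pi_{\mathcal X}$. Define

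$$
\bar\phi(x)=\max_{|S|\le k}f(x,S),\qquad \underline\phi(S)=\min_{x\in\mathcal X}f(x,S).
$$

The function $\bar\phi$ is convex, and $\underline\phi$ is defined for sets of every size.

**Definition 1.** A pair $(\hat x,\hat S)$ with $\hat x\in\mathcal X$ is an *$(\alpha,\epsilon)$-saddle point with blow-up $\beta$* if $|\hat S|\le\lceil\beta k\rceil$ and $\alpha\bar\phi(\hat x)-\underline\phi(\hat S)\le\epsilon$.

**Definition 2.** A set $\hat S$ is an *$(\alpha,\epsilon)$-maxmin solution with blow-up $\beta$* if $|\hat S|\le\lceil\beta k\rceil$ and $\underline\phi(\hat S)\ge\alpha\,\mathrm{OPT}_{\rm maxmin}-\epsilon$.

Since $\bar\phi(x)\ge\mathrm{OPT}_{\rm maxmin}$ on $\mathcal X$, the set in Definition 1 also satisfies Definition 2. We prove hardness for the weaker notion and give algorithms for the stronger one.

**Assumption 1.** For every $S\subseteq V$, the function $f(\cdot,S)$ has an $L$-Lipschitz gradient on $\mathbb R^d$.

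**Assumption 2.** For every $S\subseteq V$, the function $f(\cdot,S)$ is $M$-Lipschitz on $\mathbb R^d$.

Assumption 2 is the bounded gradient condition of Adibi et al., without differentiability. They impose Assumption 1 only for $|S|\le k$, a case we return to in Section 3.3. For positive $L,M,R,\epsilon$, write

$$
B_M=\frac{2\alpha^2M^2R^2}{\epsilon^2},\qquad B_L=\frac{\alpha LR^2}{2\epsilon}.
$$

In the next two theorems, $\alpha\in(0,1]$, $\beta\ge1$, $\epsilon$ and the rational numbers $L,M,R$ are fixed constants. The parameters $n,k,d$ grow with the input, and $f$ is given by an explicit formula of polynomial size.

**Theorem 1.** *If $\beta<B_M$, then finding an $(\alpha,\epsilon)$-maxmin solution with blow-up $\beta$ under Assumption 2 is NP-hard. This holds even if $\mathcal X$ is a ball of radius $R$ and*

$$
f(x,S)=\sum_i\max_{j\in S}f_{i,j}(x),
$$

*where each $f_{i,j}$ is nonnegative, convex and piecewise linear, and an empty maximum is $0$.*

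**Theorem 2.** *If $\beta<\min\{B_L,B_M/8\}$, then finding an $(\alpha,\epsilon)$-maxmin solution with blow-up $\beta$ under Assumptions 1 and 2 is NP-hard, even if $\mathcal X$ is a ball of radius $R$. The minimum equals $B_L$ when $\epsilon\le\alpha M^2/(2L)$.*

In both reductions, the minimizing player can erase the value of a chosen element by moving a short distance. Unrelated elements are erased in orthogonal directions, so the squared distances add. In a satisfiable instance, there are $k$ elements whose directions cancel, and their total value cannot be erased. In an instance far from satisfiable, every set of $\beta k$ elements contains almost no related elements.

Orthogonality alone accounts for only half of $B_M$, as the next statement shows.

**Proposition 1.** *Let $\alpha\in(0,1]$ and $\beta\ge1$. Under Assumption 2, an $(\alpha,\epsilon)$-saddle point with blow-up $\lceil B_M/2\rceil$ always exists. If $\beta<B_M/2$, some instance satisfying Assumption 2 has none with blow-up $\beta$. If $\beta<\min\{B_L,B_M/8\}$, the same is true of some instance satisfying both assumptions.*

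The other half comes from overlap. In our construction, each element serves a $1/m$ fraction of a local population of clients. Unrelated elements serve independent fractions, so their marginal shares are $\frac1m(1-\frac1m)^i$ for $i=0,1,\dots$. The squares of these shares sum to at most $1/(2m-1)$. Fully related elements serve disjoint fractions, and their squared shares sum to $1/m$, but their gradients cancel. Lemma 1 shows that no mixture of the two cases has a squared gradient norm above $1/(2m)$. The objective can therefore be scaled up by $\sqrt2$ compared with the bound $1/m$, which doubles the threshold.

## 3 Algorithms

We use two standard subroutines.

**Greedy step.** $\mathrm{Add}(x,S)$ returns $S^+=S\cup\{i\}$, where $i\in V$ maximizes $f(x,S\cup\{i\})$. By monotonicity and submodularity, the marginal gains of the elements of a best feasible set at $x$ sum to at least $\bar\phi(x)-f(x,S)$. Hence, for $S$ of any size,

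$$
k f(x,S^+)-(k-1)f(x,S)\ge\bar\phi(x). \tag{2}
$$

**Gradient step.** Let $x_1=x_0$ and $x_{t+1}=\pi_{\mathcal X}(x_t-\gamma g_t)$, where $g_t$ is a subgradient of $f(\cdot,S_t)$ at $x_t$. For every $x\in\mathcal X$,

$$
2\gamma\big(f(x_t,S_t)-f(x,S_t)\big)\le\|x_t-x\|^2-\|x_{t+1}-x\|^2+\gamma^2\|g_t\|^2 .
$$

Let $\hat S=\bigcup_{t\le T}S_t$. Summing over $t$ and using $f(x,S_t)\le f(x,\hat S)$ gives

$$
\sum_{t=1}^Tf(x_t,S_t)\le T\underline\phi(\hat S)+\frac{R^2}{2\gamma}+\frac\gamma2\sum_{t=1}^T\|g_t\|^2. \tag{3}
$$

### 3.1 Incremental Gradient Greedy

Gradient Greedy builds a new set of $k$ elements after every gradient step. For $\alpha\le1-1/e$, inequality (3) bounds its blow-up by $\lceil B_M/(2(1-1/e)^2)\rceil$, which is about $1.25B_M$. To reach $B_M$, we keep one growing set and move $x$ after every insertion.

> **Algorithm 1: Incremental Gradient Greedy (IGG)**
>
> Set $T=\lceil\beta k\rceil$, $\gamma=R/(M\sqrt{(2k-1)T})$, $S_0=\emptyset$ and $x_1=x_0$.
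>
> For $t=1,\dots,T$:
> 1. $S_t=\mathrm{Add}(x_t,S_{t-1})$.
> 2. $x_{t+1}=\pi_{\mathcal X}(x_t-\gamma g_t)$, where $g_t\in\partial_xf(x_t,S_t)$.
>
> Return $\hat S=S_T$ and $\hat x=\sum_t\lambda_tx_t/\sum_t\lambda_t$, where $\lambda_t=1-(1-1/k)^{T-t+1}$.

**Theorem 3.** *Under Assumption 2, for every $\beta>1$ the output of IGG satisfies*

$$
\Big(1-\frac1\beta\Big)\bar\phi(\hat x)-\underline\phi(\hat S)\le MR\sqrt{\frac2\beta}. \tag{4}
$$

*In particular, for $\alpha\in(0,1)$ and $\beta=\max\{B_M+2,\frac1{1-\alpha}\}$, the output is an $(\alpha,\epsilon)$-saddle point with blow-up $\beta$. IGG uses $nT$ function values, $T$ subgradients and $T$ projections.*

### 3.2 Regularized Greedy

For smooth objectives, we replace the gradient step by a regularized best response. The weight of the objective relative to the regularizer grows with the set.

> **Algorithm 2: Regularized Greedy (RG)**
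>
> Set $T=\lceil\beta k\rceil$, $S_0=\emptyset$ and $A_T=R^2/(2\epsilon)$.
>
> For $t=T,\dots,1$, set $a_t=\dfrac{A_t}{k(1+LA_t)}$ and $A_{t-1}=A_t-a_t$.
>
> For $t=1,\dots,T$:
> 1. $x_t=\arg\min_{x\in\mathcal X}\{A_tf(x,S_{t-1})+\frac12\|x-x_0\|^2\}$.
> 2. $S_t=\mathrm{Add}(x_t,S_{t-1})$.
>
> Return $\hat S=S_T$ and $\hat x=\sum_ta_tx_t/\sum_ta_t$.

**Theorem 4.** *Let $\alpha\in(0,1)$ and $\beta=B_L+\ln\frac1{1-\alpha}$. Under Assumption 1, RG returns an $(\alpha,\epsilon)$-saddle point with blow-up $\beta$. If Assumption 2 also holds, then every fixed larger blow-up is achievable in polynomial time by solving Step 1 approximately.*

### 3.3 Smoothness on Feasible Sets Only

RG applies smoothness to sets with more than $k$ elements. Without this, the order $1/\epsilon$ can still be reached by running Gradient Greedy with slightly larger sets and a constant step size.

**Proposition 2.** *Suppose that $f(\cdot,S)$ has an $L$-Lipschitz gradient on $\mathbb R^d$ whenever $|S|\le k$. Let $\alpha\in(0,1)$, and put*

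$$
c=\Big\lceil\ln\frac2{1-\alpha}\Big\rceil,\qquad T=\Big\lceil\frac{4c^2LR^2}{(1-\alpha)\epsilon}\Big\rceil .
$$

*Then $ckT$ greedy steps and $T$ gradient steps produce an $(\alpha,\epsilon)$-saddle point with blow-up $cT$.*

The instances of Theorem 2 satisfy this hypothesis and have bounded gradients. Thus, for fixed $\alpha,L,M,R$, the order $1/\epsilon$ is optimal unless P = NP.

## 4 Conclusion

For a fixed ratio $\alpha<1$ and small $\epsilon$, we located the blow-up at which convex-submodular saddle points become tractable, assuming P $\ne$ NP. It lies in $[B_M,B_M+2]$ for Lipschitz objectives. It lies in $[B_L,B_L+\ln\frac1{1-\alpha}]$ for objectives that are also smooth for every set. When smoothness holds only for feasible sets, we determined the order $1/\epsilon$ but not the leading constant. Our results concern cardinality constraints, and we leave the corresponding constants for general matroids open.

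## A Appendix

### A.1 Two Gadgets

Fix $r>0$, an integer $m\ge2$ and a finite set $\Gamma$. View $\Gamma\times[m]$ as a table whose rows are indexed by $\Gamma$. Let $P$ be the orthogonal projection of $\mathbb R^{\Gamma\times[m]}$ that subtracts from each row its mean. For an entry $i=(\ell,j)$, define

$$
\eta_i(z)=\max\Big\{0,\ \frac r{\sqrt m}-(Pz)_i\Big\}.
$$

Let $\omega$ be uniform on $[m]^\Gamma$, and say that $\omega$ *hits* $(\ell,j)$ if $\omega_\ell=j$. Let $h$ be the Huber function, with $h(t)=Lt^2/2$ for $0\le t\le M/L$ and $h(t)=Mt-M^2/(2L)$ for $t>M/L$. For $J\subseteq\Gamma\times[m]$, define

$$
G_1(z,J)=M\sqrt{2m}\;\mathbb E_\omega\Big[\max_{i\in J:\ \omega\text{ hits }i}\eta_i(z)\Big],
\qquad
G_2(z,J)=h\bigg(\sqrt{\sum_{i\in J}\eta_i(z)^2}\bigg).
$$

**Lemma 1.** *$G_1$ is convex-submodular, and $G_1(\cdot,J)$ is $M$-Lipschitz for every $J$.*

*Proof.* For each $\omega$, the maximum is convex in $z$. It is monotone submodular in $J$ because the weights $\eta_i(z)$ are nonnegative. It remains to exhibit a subgradient of norm at most $M$ at every point $z$.

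List the entries $i\in J$ with $\eta_i(z)>0$ in nonincreasing order of $\eta_i(z)$. Let $p_i$ be the probability that $i$ is the first listed entry hit by $\omega$, and put $p_i=0$ for unlisted entries. The affine function

$$
y\mapsto M\sqrt{2m}\sum_ip_i\Big(\frac r{\sqrt m}-(Py)_i\Big)
$$

lies below $G_1(\cdot,J)$ and agrees with it at $z$. So $-M\sqrt{2m}\,Pp$ is a subgradient, and it suffices to prove $m\|Pp\|^2\le\frac12$.

Suppose that $i$ is the $\rho_i$-th listed entry of its row. Let $\nu_i$ be the probability that no entry listed before $i$ is hit. Let $Q_i$ be the probability that no entry listed before $i$ in another row is hit. The rows are independent, so

$$
p_i=\frac{Q_i}m,\qquad \nu_i=\frac{m-\rho_i+1}{m}\,Q_i=(m-\rho_i+1)p_i .
$$

Along the listed entries of one row, $Q_i$ is nonincreasing, and hence so is $p_i$. Expanding the square therefore gives

$$
\Big(\sum_{i\text{ in the row}}p_i\Big)^2\ge\sum_{i\text{ listed in the row}}(2\rho_i-1)p_i^2 .
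$$

Each row contributes $m\sum p_i^2-(\sum p_i)^2$ to $m\|Pp\|^2$. With sums running over all listed entries, we obtain

$$
\begin{aligned}
m\|Pp\|^2&\le\sum_i(m-2\rho_i+1)p_i^2
\le\sum_i\Big(m-\rho_i+\frac12\Big)p_i^2\\
&=\sum_i\Big(\nu_ip_i-\frac{p_i^2}2\Big)
=\frac12\sum_i\big(\nu_i^2-(\nu_i-p_i)^2\big).
\end{aligned}
$$

The first listed entry has $\nu=1$, and the entry after $i$ has $\nu=\nu_i-p_i$. The last sum therefore telescopes to at most $1$. ∎

**Lemma 2.** *$G_2$ is convex-submodular and satisfies Assumptions 1 and 2. Moreover, for both $(G,v)=(G_1,\sqrt2Mr)$ and $(G,v)=(G_2,h(r))$, the following hold.*

1. *If $J$ contains a full row, then $G(z,J)\ge v$ for all $z$.*
2. *If $J$ has at most one entry in each row, then $G(z,J)=0$ for some $z$ with $\|z\|^2=r^2|J|/(m-1)$.*
3. *$G(0,J)\le2Mr\sqrt{|J|}$ for all $J$.*

*Proof.* The function $s\mapsto h(\sqrt s)$ is concave and nondecreasing, so $G_2(z,\cdot)$ is monotone submodular. Let $C_J=\{y:y_i\ge r/\sqrt m\text{ for all }i\in J\}$. Then $G_2(z,J)=h(\operatorname{dist}(Pz,C_J))$, and

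$$
h(\operatorname{dist}(y,C_J))=\min_{y'}\Big\{M\operatorname{dist}(y',C_J)+\frac L2\|y-y'\|^2\Big\}.
$$

This is the Moreau envelope of a convex $M$-Lipschitz function, so it is convex, $M$-Lipschitz and $L$-smooth. Composition with $P$ preserves these properties.

For (1), every row of $Pz$ sums to zero, so $\sum_j\eta_{(\ell,j)}(z)\ge r\sqrt m$. Each entry of the row is hit with probability $1/m$, and these events are disjoint. Hence $G_1(z,J)\ge\sqrt2Mr$. By Cauchy–Schwarz, $\sum_j\eta_{(\ell,j)}(z)^2\ge r^2$, so $G_2(z,J)\ge h(r)$.

For (2), for each $(\ell,j)\in J$ set $z_{(\ell,j)}=r/\sqrt m$, and set the other entries of row $\ell$ to $-r/((m-1)\sqrt m)$. Set all remaining rows to zero. Then $Pz=z$ and $\eta_i(z)=0$ for all $i\in J$. Each nonzero row has squared norm $r^2/(m-1)$.

For (3), both functions vanish when $J=\emptyset$. Otherwise $G_1(0,J)\le\sqrt2Mr$ and $G_2(0,J)\le Mr\sqrt{|J|/m}$. ∎

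### A.2 Proof of Theorems 1 and 2

A Label Cover instance consists of a bipartite graph $(U,W,E)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for every edge. A labeling gives each $u\in U$ a label in $\Sigma$ and each $w\in W$ a label in $\Gamma$. It satisfies $e=(u,w)$ if $\pi_e$ maps the label of $u$ to the label of $w$. We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998; see Feige, 1998, Section 2, for regularity).

**Fact.** *For every $\delta\in(0,1)$ there are finite alphabets $\Sigma,\Gamma$ such that, on biregular graphs, it is NP-hard to distinguish the following cases.*

- *YES: some labeling satisfies every edge.*
- *NO: every labeling satisfies at most a $\delta$ fraction of the edges.*

**Parameters.** For Theorem 1, take $G=G_1$ and $v(r)=\sqrt2Mr$. The hypothesis $\beta<B_M$ says that $\alpha v(R/\sqrt\beta)>\epsilon$. For Theorem 2, take $G=G_2$ and $v(r)=h(r)$. Since $h(t)\ge\min\{Lt^2/2,Mt/2\}$, the hypothesis of that theorem gives the same inequality.

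By continuity, we can fix $r<R/\sqrt\beta$ such that $v=v(r)$ satisfies $\alpha v>\epsilon$. Then choose $\beta'>\beta$, an integer $m\ge2$ and a rational $\theta\in(0,1)$, in this order, such that

$$
\frac{m}{m-1}\beta'r^2\le R^2,\qquad 2Mr\sqrt{m\beta'\theta}<\alpha v-\epsilon. \tag{5}
$$

Put $s=\lceil2m\beta'/\theta\rceil$ and $\delta=\theta/(2m^2s^2)$. None of these choices depends on the alphabets.

Take an instance from the Fact with this $\delta$, and let $k=|U|$. After taking a constant number of disjoint copies, we may assume that $\lceil\beta k\rceil\le\beta'k$.

**Construction.** The ground set is $V=U\times\Sigma$. A set $S\subseteq V$ gives each $u\in U$ the list $S(u)=\{a:(u,a)\in S\}$.

A *test* $\tau$ consists of a vertex $w\in W$ and a sequence of $m$ edges $e_j=(u_j,w)$, with repetition allowed. The number $N$ of tests is polynomial because $m$ is constant. Define

$$
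J_\tau(S)=\{(\pi_{e_j}(a),j):\ j\in[m],\ a\in S(u_j)\}\subseteq\Gamma\times[m].
$$

The variable $x$ has one block $x_\tau\in\mathbb R^{\Gamma\times[m]}$ for each test. Let $\mathcal X$ be the ball of radius $R$ about the origin, and put

$$
f(x,S)=\frac1N\sum_\tau G\big(\sqrt N\,x_\tau,\ J_\tau(S)\big).
$$

The map $J_\tau$ preserves unions, and $J_\tau(S\cap S')\subseteq J_\tau(S)\cap J_\tau(S')$. Hence $f$ inherits monotonicity and submodularity from $G$. It is also convex in $x$.

Each block of a subgradient of $f$ is $N^{-1/2}$ times a subgradient of $G$, so $f$ satisfies Assumption 2. For $G=G_2$, the $\tau$-th block of the gradient is an $L$-Lipschitz function of $x_\tau$, so Assumption 1 holds as well. For $G=G_1$, the function has the form in Theorem 1, with one summand for each of the $Nm^{|\Gamma|}$ pairs $(\tau,\omega)$.

All coefficients can be made rational. To do so, choose $m$ with $2m$ a square, decrease $r$ slightly so that $r/\sqrt m$ is rational, and repeat all tests equally often so that their number is a square.

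**Sets with few collisions have small value.** Call $\tau$ *bad* for $S$ if $J_\tau(S)$ has two entries in one row. Let $\operatorname{bad}(S)$ be the fraction of bad tests, which can be computed in polynomial time.

Let $|S|\le\beta'k$. In a uniformly random test, each $u_j$ is uniform on $U$ by biregularity. Hence $\mathbb E_\tau|J_\tau(S)|\le m\beta'$. Set $x_\tau=0$ on bad tests. On every other test, let $\sqrt Nx_\tau$ be the vector from Lemma 2(2). By (5),

$$
\|x\|^2\le\frac{r^2}{m-1}\,\mathbb E_\tau|J_\tau(S)|\le R^2 .
$$

Only bad tests contribute to $f(x,S)$. Lemma 2(3) and Cauchy–Schwarz give

$$
\underline\phi(S)\le2Mr\,\mathbb E_\tau\Big[\mathbf 1_{\tau\text{ bad}}\sqrt{|J_\tau(S)|}\Big]\le2Mr\sqrt{m\beta'\operatorname{bad}(S)}. \tag{6}
$$

**YES instances.** Take a labeling that satisfies every edge. Let $S^*$ consist of the $k$ pairs $(u,\text{label of }u)$. For a test at $w$, the set $J_\tau(S^*)$ is the full row indexed by the label of $w$. By Lemma 2(1), $\mathrm{OPT}_{\rm maxmin}\ge v$.

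Every $(\alpha,\epsilon)$-maxmin solution $\hat S$ with blow-up $\beta$ therefore has $\underline\phi(\hat S)\ge\alpha v-\epsilon$. By (5) and (6), it has $\operatorname{bad}(\hat S)>\theta$.

**NO instances.** We show that $\operatorname{bad}(S)\le\theta$ whenever $|S|\le\beta'k$. By Markov's inequality and a union bound, a random test contains a vertex $u_j$ with $|S(u_j)|>s$ with probability at most $m\beta'/s\le\theta/2$.

Fix $j\ne j'$. Let $\chi$ be the probability that $S(u_j)$ and $S(u_{j'})$ both have size at most $s$ and that $\pi_{e_j}(S(u_j))$ meets $\pi_{e_{j'}}(S(u_{j'}))$. Consider the following random labeling, in which all choices are independent.

- Each $u\in U$ takes a uniform label from $S(u)$.
- Each $w\in W$ picks a uniform incident edge $e'=(u',w)$ and a uniform $a'\in S(u')$, and takes the label $\pi_{e'}(a')$.

An arbitrary label is used when the relevant list is empty.

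A uniform edge $e=(u,w)$, together with the edge $e'$ picked by $w$, has the same distribution as $(e_j,e_{j'})$. So the expected fraction of satisfied edges is at least $\chi/s^2$, which gives $\chi\le s^2\delta$. A union bound over the pairs $j\ne j'$ yields

$$
\operatorname{bad}(S)\le\theta/2+m^2s^2\delta=\theta .
$$

Given any $(\alpha,\epsilon)$-maxmin solution $\hat S$ with blow-up $\beta$, comparing $\operatorname{bad}(\hat S)$ with $\theta$ therefore decides the Label Cover instance. ∎

### A.3 Proof of Proposition 1

For existence, take $T=\lceil B_M/2\rceil$ gradient steps with $\gamma=R/(M\sqrt T)$. At step $t$, let $S_t$ be an exact maximizer of $f(x_t,\cdot)$ over feasible sets. Let $\hat x$ be the average of the $x_t$, and let $\hat S=\bigcup_tS_t$. By (3) and convexity,

$$
\bar\phi(\hat x)\le\underline\phi(\hat S)+\frac{MR}{\sqrt T}\le\underline\phi(\hat S)+\frac\epsilon\alpha .
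$$

Multiplying by $\alpha$ and using $\underline\phi\ge0$ proves the first claim.

For the second claim let $H(t)=Mt$, and for the third let $H=h$. In both cases the hypothesis gives $\alpha H(R/\sqrt\beta)>\epsilon$. Choose $k$ so large that $q=R/\sqrt{\lceil\beta k\rceil}$ satisfies $\alpha H(q\sqrt k)>\epsilon$. Let $V=[n]$, let $\mathcal X$ be the ball of radius $R$ about the origin of $\mathbb R^n$, and put

$$
f(x,S)=H\bigg(\sqrt{\sum_{i\in S}\max\{0,q-x_i\}^2}\bigg).
$$

The argument of $H$ is the distance from $x$ to a convex set. As in Lemma 2, $f$ is convex-submodular and satisfies the required assumptions.

If $|S|\le\lceil\beta k\rceil$, then $q\mathbf 1_S\in\mathcal X$, so $\underline\phi(S)=0$. On the other hand, every $x\in\mathcal X$ has $k$ coordinates of absolute value at most $R/\sqrt{n-k+1}$. For large $n$, it follows that

$$
\alpha\bar\phi(x)\ge\alpha H\Big(\sqrt k\big(q-R/\sqrt{n-k+1}\big)\Big)>\epsilon\qquad\text{for all }x\in\mathcal X .
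$$

So no pair satisfies Definition 1. ∎

### A.4 Proof of Theorem 3: Incremental Gradient Greedy

Let $b_t=f(x_t,S_t)$ for $t\ge1$, let $b_0=0$, and let $\sigma=1-1/k$. Each step moves $x$ by at most $\gamma M$. Hence $f(x_t,S_{t-1})\ge b_{t-1}-\gamma M^2$, and for $t=1$ this follows from nonnegativity. By (2),

$$
b_t\ge\sigma\,(b_{t-1}-\gamma M^2)+\frac1k\bar\phi(x_t).
$$

Unrolling the recursion and using $\sum_{i\ge1}\sigma^i=k-1$ gives

$$
b_t\ge\frac1k\sum_{s=1}^t\sigma^{t-s}\bar\phi(x_s)-(k-1)\gamma M^2 .
$$

Sum over $t$. The coefficient of $\bar\phi(x_s)$ becomes $1-\sigma^{T-s+1}=\lambda_s$, and $\sum_s\lambda_s\ge T-(k-1)$. Since $\bar\phi$ is convex and nonnegative,

$$
\sum_{t=1}^Tb_t\ge(T-k+1)\,\bar\phi(\hat x)-T(k-1)\gamma M^2 .
$$

Combining this with (3) and dividing by $T$, we get

$$
\Big(1-\frac{k-1}T\Big)\bar\phi(\hat x)-\underline\phi(\hat S)
\le\frac{R^2}{2\gamma T}+\Big(k-\frac12\Big)\gamma M^2
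=MR\sqrt{\frac{2k-1}T}.
$$

Since $T\ge\beta k$, inequality (4) follows.

Now let $\beta=\max\{B_M+2,\frac1{1-\alpha}\}$. Multiply (4) by $\alpha/(1-1/\beta)$, which is at most $1$. Using $\underline\phi\ge0$ and $\beta(1-1/\beta)^2\ge\beta-2\ge B_M$, we obtain

$$
\alpha\bar\phi(\hat x)-\underline\phi(\hat S)\le\alpha MR\sqrt{2/B_M}=\epsilon .\qquad∎
$$

### A.5 Proof of Theorem 4: Regularized Greedy

The following lemma shows that a fixed fraction of a greedy gain survives the response of the minimizing player.

**Lemma 3.** *Let $F\le F^+$ be differentiable functions on $\mathbb R^d$. Suppose that $F$ is $1$-strongly convex and that $F^+$ is $(1+\Lambda)$-smooth, where $\Lambda>0$. If $z$ minimizes $F$ over $\mathcal X$, then*

$$
\min_{\mathcal X}F^+\ge F(z)+\frac{F^+(z)-F(z)}{1+\Lambda}.
$$

*Proof.* Let $z^+\in\mathcal X$, $u=z^+-z$ and $y=z^++u/\Lambda$. The point $y$ may lie outside $\mathcal X$. Optimality of $z$ gives $\langle\nabla F(z),u\rangle\ge0$. Since $y-z=(1+1/\Lambda)u$, strong convexity gives

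$$
\Lambda F^+(y)\ge\Lambda F(y)\ge\Lambda F(z)+\frac{(1+\Lambda)^2}{2\Lambda}\|u\|^2 .
$$

Next, bound $F^+(y)$ and $F^+(z)$ from above by smoothness at $z^+$. The linear terms cancel in the combination

$$
\Lambda F^+(y)+F^+(z)\le(1+\Lambda)F^+(z^+)+\frac{(1+\Lambda)^2}{2\Lambda}\|u\|^2 .
$$

The two inequalities give $(1+\Lambda)F^+(z^+)\ge\Lambda F(z)+F^+(z)$, as claimed. ∎

**The potential.** All the $A_t$ are positive, because $a_t<A_t$. Define

$$
\Phi_t=\min_{x\in\mathcal X}\Big\{A_tf(x,S_t)+\frac12\|x-x_0\|^2\Big\}.
$$

Fix $t\ge1$. Let $F(x)=A_tf(x,S_{t-1})+\frac12\|x-x_0\|^2$, and define $F^+$ in the same way with $S_t$ in place of $S_{t-1}$. Then $F\le F^+$ on $\mathbb R^d$, because $f(x,\cdot)$ is monotone for every $x\in\mathbb R^d$.

The point $x_t$ minimizes $F$ over $\mathcal X$. Since $A_t=A_{t-1}+a_t$, we have $F(x_t)\ge\Phi_{t-1}+a_tf(x_t,S_{t-1})$. Apply Lemma 3 with $\Lambda=LA_t$, and note that $A_t/(1+LA_t)=ka_t$. This gives

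$$
\Phi_t\ge\Phi_{t-1}+a_t\big(kf(x_t,S_t)-(k-1)f(x_t,S_{t-1})\big). \tag{7}
$$

By (2), the factor multiplying $a_t$ is at least $\bar\phi(x_t)$. Also $\Phi_0\ge0$ and $\Phi_T\le A_T\underline\phi(\hat S)+R^2/2$. Summing (7), using convexity of $\bar\phi$ and dividing by $A_T$, we obtain

$$
\Big(1-\frac{A_0}{A_T}\Big)\bar\phi(\hat x)\le\underline\phi(\hat S)+\epsilon .
$$

**The schedule.** The function $\psi(A)=LA+\ln A$ is increasing and concave. Hence $\psi(A_t)-\psi(A_{t-1})\ge a_t\psi'(A_t)=1/k$, and

$$
\psi(A_T)-\psi(A_0)\ge\frac Tk\ge\alpha LA_T+\ln\frac1{1-\alpha}=\psi(A_T)-\psi\big((1-\alpha)A_T\big).
$$

So $A_0\le(1-\alpha)A_T$, which proves the first claim.

**Inexact minimization.** Suppose that Assumption 2 also holds. Any larger blow-up can be written as $\alpha LR^2/(2\epsilon')+\ln\frac1{1-\alpha}$ with $0<\epsilon'<\epsilon$. Run RG with $\epsilon'$. In Step 2 and in the output, replace $x_t$ by a point $\tilde x_t\in\mathcal X$ satisfying

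$$
\|\tilde x_t-x_t\|\le\xi:=\frac{\epsilon-\epsilon'}{2kM}.
$$

Inequality (7) remains valid for the exact minimizers $x_t$, since it only uses $S_{t-1}\subseteq S_t$. By (2) at $\tilde x_t$ and Assumption 2, the factor multiplying $a_t$ is now at least $\bar\phi(\tilde x_t)-2kM\xi$. Since $\sum_ta_t\le A_T$, the final error is at most $\epsilon'+2kM\xi=\epsilon$.

Each subproblem has condition number at most $1+LR^2/(2\epsilon')$. Projected gradient descent therefore finds $\tilde x_t$ in $O\big((1+LR^2/\epsilon')\log(2+R/\xi)\big)$ steps. ∎

### A.6 Proof of Proposition 2

At step $t$, build $S_t$ from the empty set by $ck$ greedy steps at $x_t$. Then take a gradient step with $\gamma=(1-\alpha)/(8c^2L)$. Return the average $\hat x$ of $x_1,\dots,x_T$ and the union $\hat S$ of the sets, so that $|\hat S|\le cTk$. Let $b_t=f(x_t,S_t)$. Iterating (2) gives

$$
b_t\ge(1-e^{-c})\,\bar\phi(x_t)\ge\frac{1+\alpha}2\,\bar\phi(x_t).
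$$

The function $f(\cdot,S_t)$ need not be smooth, so we bound its subgradient through a smooth majorant. Split $S_t$ into $c$ feasible sets $D_1,\dots,D_c$, and let $K=\sum_if(\cdot,D_i)$. Then $K$ is nonnegative and $cL$-smooth, which implies $\|\nabla K\|^2\le2cLK$. Subadditivity gives $f(\cdot,S_t)\le K$, and monotonicity gives $K(x_t)\le cb_t$. Hence, for every $y$,

$$
\langle g_t,y\rangle\le K(x_t+y)\le K(x_t)+\sqrt{2cLK(x_t)}\,\|y\|+\frac{cL}2\|y\|^2\le2cb_t+cL\|y\|^2 .
$$

Taking $y=g_t/(2cL)$ gives $\|g_t\|^2\le8c^2Lb_t$, and so $\frac\gamma2\|g_t\|^2\le\frac{1-\alpha}2b_t$. By (3),

$$
\Big(\frac{1+\alpha}2\Big)^2\bar\phi(\hat x)\le\frac{1+\alpha}{2T}\sum_{t=1}^Tb_t\le\underline\phi(\hat S)+\frac{4c^2LR^2}{(1-\alpha)T}\le\underline\phi(\hat S)+\epsilon .
$$

Since $\big(\frac{1+\alpha}2\big)^2\ge\alpha$, the pair $(\hat x,\hat S)$ is an $(\alpha,\epsilon)$-saddle point with blow-up $cT$. ∎
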